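# An Anchored MM Algorithm for the BTL-NMF Ranking Model with Convergence Guarantees on Every Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation in the ranking model of Xia, Tan, Filstroff and Févotte, in which the Bradley-Terry-Luce skill matrix has a nonnegative low-rank factorization. Their main theorem asserts that all limit points of their majorization-minimization (MM) algorithm are stationary. We show that this can fail: with four players and five tournaments, the iterates can oscillate forever among non-stationary points. We then add a damping constant and a vanishing pseudo-count, computed from a fixed anchor, to the updates, and prove a much stronger theorem. For almost every anchor, every dataset and every positive initialization, the whole sequence of normalized factors converges and its Karush-Kuhn-Tucker residual tends to zero. The limit is stationary whenever the likelihood is defined there. A residual of $\tau$ is reached in $O(\tau^{-1}\log(1/\tau))$ iterations, even if no maximum likelihood estimate exists. With a slower schedule, the limit also satisfies a second-order condition for almost every initialization.

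## 1 Introduction

Records of sporting contests are incomplete and often one-sided. Players skip tournaments, many pairs never meet, and some players never win. In the tennis datasets of Xia, Tan, Filstroff and Févotte [1], more than 60% of the entries are missing. A convergence guarantee for a ranking algorithm should therefore hold whatever the pattern of matches and results.

The *BTL-NMF model* of [1] joins the Bradley-Terry-Luce (BTL) model to nonnegative matrix factorization (NMF). It sets
$$\Pr(i\text{ beats }j\text{ in tournament }m)=\frac{\Lambda_{mi}}{\Lambda_{mi}+\Lambda_{mj}},\qquad \mathbf\Lambda=\mathbf W\mathbf H, \tag{1}$$
where $\mathbf W\in\mathbb R_+^{M\times K}$ relates $M$ tournaments to $K$ latent classes, such as court surfaces, and $\mathbf H\in\mathbb R_+^{K\times N}$ holds the skills of $N$ players in each class. The factors are fitted by an MM algorithm, and [1, Theorem 1] asserts that its limit points are stationary for any positive initialization. That statement gives neither convergence of the iterates nor a rate. We obtain both. To do so we have to change the algorithm, because the statement turns out to be false for the original one.

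### 1.1 Main Contributions

*Algorithm:* We propose *anchored* multiplicative updates. They use the same sums as the updates of [1], their denominators are bounded away from zero, and they need no truncation.

*Theory:* Theorem 1 proves convergence of the whole sequence, asymptotic stationarity, and a rate arbitrarily close to $1/l$ after $l$ iterations. We do not assume that a maximizer exists, that stationary points are isolated, or that the iterates avoid the singularities of the likelihood. The exponent in the rate is the same for all datasets. The constants depend on the instance and are not explicit. Theorem 2 adds a last-iterate bound and a second-order guarantee for slower schedules.

*Examples:* Theorem 3 shows that the algorithm of [1] can have several limit points, none of them stationary, although all skill levels stay bounded away from zero. A simpler example shows that the basic MM updates can be as slow as $1/l$.

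### 1.2 Related Work

The updates in [1] combine the majorizers of Hunter [2] and of Févotte and Idier [3], and their analysis follows [4,5]. Convergence of whole sequences is usually derived from the Kurdyka-Łojasiewicz inequality [6]. For multiplicative updates, Leplat [7] does this under a positivity floor and compactness assumptions. Chen, Fan and So [8] treat boundary limits of Bregman methods for objectives that are continuous on a closed domain. Our objective has no such continuity. Moreover, our updates act in logarithmic coordinates, where their scaled inequality can fail [8, Example 2]. General block MM theory gives $\tilde O(\tau^{-2})$ iterations for a gradient-based stationarity measure, under regularity assumptions on the objective and the majorizers [9].

For $K=1$, where the problem is convex in the log-skills, pseudo-counts are a known remedy for the nonexistence of the estimate; see Conner and Grant [10], Yan [11], and Caron and Doucet [12]. A vanishing pull towards an anchor is due to Halpern [13], and our condition on the schedule is essentially that of Lions [14]. Both concern nonexpansive maps.

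The work closest to our method is that of Basu and Mohammad-Nezhad [15], who study critical paths of nonconvex barrier problems through Puiseux series. We also use the idea that generic linear perturbations make semialgebraic problems nondegenerate [16], and the Puiseux theorem with parameters [17]. What we add is a nondegeneracy bound that is uniform as the pseudo-count vanishes, and a proof that the discrete iterates follow a critical path even when it escapes to infinity.

### 1.3 Paper Outline

Sec. 2 fixes the model and the measure of stationarity. Sec. 3 derives the algorithm and states its guarantees. Sec. 4 gives the examples, and Sec. 5 lists open questions. The theorems are proved in Secs. S-1 to S-4 at the end of the paper.

## 2 Problem Setup, Likelihood, and Stationarity

### 2.1 Problem Definition and Model

Let the integer $b_{ij}^{(m)}\ge0$ count the wins of $i$ over $j\neq i$ in tournament $m$, and let $b$ be the total number of matches. Sums over $(m,i,j)$ omit terms with zero weight. Players and tournaments without any match are deleted. Nothing else is assumed about the data.

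We write $x=(\mathbf W,\mathbf H)\in\mathbb R_+^d$, where $d=K(M+N)$, and index its entries by $\nu$. The probabilities (1) are unchanged by the *rescalings*
$$w_{mk}\mapsto u_mw_{mk}/v_k,\qquad h_{ki}\mapsto v_kh_{ki},\qquad u_m,v_k>0. \tag{2}$$

### 2.2 Likelihood and Stationary Points

The negative log-likelihood is
$$f(x)=\sum_{m,i,j}b_{ij}^{(m)}\log(\Lambda_{mi}+\Lambda_{mj})-\sum_{m,i,j}b_{ij}^{(m)}\log\Lambda_{mi}. \tag{3}$$
Its domain $\operatorname{dom}f$ consists of those $x\ge0$ for which $\Lambda_{mi}>0$ whenever $i$ has a win in tournament $m$. A point $x\in\operatorname{dom}f$ is *stationary* if $\partial_\nu f(x)\ge0$ and $x_\nu\partial_\nu f(x)=0$ for all $\nu$. This is equivalent to the definition by directional derivatives in [1].

Let $B_\nu$ and $A_\nu$ be the partial derivatives of the first and second sums in (3), so that $\partial_\nu f=B_\nu-A_\nu$. Put $a_\nu=x_\nu A_\nu$ and $c_\nu=x_\nu B_\nu$. For the entries $w_{mk}$ and $h_{ki}$, respectively, these are
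$$a_{mk}=\sum_{i,j}b_{ij}^{(m)}\frac{w_{mk}h_{ki}}{\Lambda_{mi}},\qquad c_{mk}=\sum_{i,j}b_{ij}^{(m)}\frac{w_{mk}(h_{ki}+h_{kj})}{\Lambda_{mi}+\Lambda_{mj}},$$
$$a_{ki}=\sum_{m,j}b_{ij}^{(m)}\frac{w_{mk}h_{ki}}{\Lambda_{mi}},\qquad c_{ki}=\sum_{m,j}\big(b_{ij}^{(m)}+b_{ji}^{(m)}\big)\frac{w_{mk}h_{ki}}{\Lambda_{mi}+\Lambda_{mj}}.$$
For positive $x$ we have $0\le a_\nu\le b$, $0<c_\nu\le b$ and $\sum_\nu a_\nu=\sum_\nu c_\nu=2b$. Define the *residual*
$$\rho(x):=\max_\nu\frac{a_\nu}{c_\nu}-1\ \ge 0 .$$
It is invariant under (2), and it controls both stationarity conditions:
$$\partial_\nu f\ge-\rho B_\nu,\qquad \sum_\nu|x_\nu\partial_\nu f|=2\sum_\nu(a_\nu-c_\nu)_+\le4b\rho. \tag{4}$$
Hence, if $\rho\to0$ along a sequence, then every limit point in $\operatorname{dom}f$ is stationary, however the terms of the sequence are rescaled.

## 3 Algorithm and Theoretical Guarantees

Throughout, $C$ and $\gamma$ denote positive constants that may change from line to line.

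### 3.1 Anchored Majorization-Minimization

The *plain updates* of [1] multiply each entry of $\mathbf W$ by $A_\nu/B_\nu$, and then do the same for $\mathbf H$. The *truncated algorithm* [1, Algorithm 1] is aimed at $f_\epsilon(\mathbf W,\mathbf H):=f(\mathbf W,\mathbf H+\epsilon\mathbf 1)$. It applies the plain updates to $(\mathbf W,\mathbf H+\epsilon\mathbf 1)$ and sets negative entries of $\mathbf H$ to zero. It then rescales $(\mathbf W,\mathbf H+\epsilon\mathbf 1)$ so that each column of $\mathbf W$, and $\mathbf H$ as a whole, sums to one.

We use a different regularization. Let $\theta=\log x$ entrywise, and regard all functions of a positive $x$ also as functions of $\theta$. The symbol $\nabla$ always refers to $\theta$. Let $\Phi$ be the first sum in (3). It is convex in $\theta$, and $\nabla\Phi=c$, $\nabla f=c-a$. Fix a positive *anchor* $x^\circ=e^{\theta^\circ}$, and for $0<\mu\le1$ put
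$$\alpha:=c(\theta^\circ),\qquad R(\theta):=\Phi(\theta)-\Phi(\theta^\circ)-\alpha\cdot(\theta-\theta^\circ)\ge0,\qquad F_\mu:=f+\mu R .$$
Both $f$ and $R$ are linear combinations of log-sum-exp functions and affine functions. So their derivatives of each positive order are bounded on $\mathbb R^d$.

The penalty has a Bayesian reading. Replay every match $\mu$ times, and record the winner and the latent class in the proportions predicted by the anchor. Up to a constant, $\mu R$ is the negative log-likelihood of these fictitious records, so it acts as a conjugate prior.

Let $z\in\mathbb R^d$ be supported on one block, either $\mathbf W$ or $\mathbf H$. As in [1–3], apply $\log t\le t-1$ to the first sum in (3) and Jensen's inequality to the second. Then add the nonnegative term $\delta\sum_\nu(e^{z_\nu}-1-z_\nu)$, where $\delta>0$ is any constant. This gives
$$F_\mu(\theta+z)-F_\mu(\theta)\le\sum_\nu\Big[\big(\delta+(1+\mu)c_\nu\big)(e^{z_\nu}-1)-\big(\delta+a_\nu+\mu\alpha_\nu\big)z_\nu\Big]. \tag{5}$$
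Minimizing the right-hand side yields the *anchored update*
$$x_\nu\leftarrow x_\nu\,\frac{\delta+a_\nu+\mu\alpha_\nu}{\delta+(1+\mu)c_\nu}. \tag{6}$$
Setting $\delta=\mu=0$ would recover the plain update.

### 3.2 Numerical Stability and Descent

The numerator and denominator in (6) lie in $[\delta,\delta+2b]$. Positivity is therefore preserved, and the descent is uniform.

**Lemma 1.** *Let $\theta^+$ result from applying (6) to $\mathbf W$ and then to $\mathbf H$. Uniformly in $\theta\in\mathbb R^d$ and $\mu\in(0,1]$,*
$$F_\mu(\theta^+)\le F_\mu(\theta)-\gamma\|\nabla F_\mu(\theta)\|^2,\qquad\|\theta^+-\theta\|\le C\|\nabla F_\mu(\theta)\|. \tag{7}$$

*Proof.* Write the fraction in (6) as $X/Y$, so that $Y-X=\partial F_\mu/\partial\theta_\nu$. By $\log t\le t-1$ with $t=\sqrt{Y/X}$, the corresponding term of (5) is
$$X-Y-X\log(X/Y)\le-(\sqrt X-\sqrt Y)^2\le-\frac{(X-Y)^2}{4(\delta+2b)} .$$
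Also $|\log(X/Y)|\le|X-Y|/\delta$. Thus (7) holds for each half-step with the gradient of its own block. The Hessian is bounded, so the first half-step changes the $\mathbf H$-gradient by at most $C$ times the norm of the $\mathbf W$-gradient. Combining the two half-steps gives (7). ∎

### 3.3 Normalization

Let $\mathcal L$ be the space of $z\in\mathbb R^d$ such that, whenever $b^{(m)}_{ij}>0$, the $2K$ numbers $z_{mk}+z_{ki}$ and $z_{mk}+z_{kj}$, $1\le k\le K$, are all equal. Put $\mathcal V=\mathcal L^\perp$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Both spaces have integer bases.

A shift of $\theta$ by $z\in\mathcal L$ multiplies all the terms of $\Lambda_{mi}+\Lambda_{mj}$ by one factor. So it leaves $f$, $a$, $c$ and $\rho$ unchanged. The form $z^T\nabla^2\Phi\,z$ is a weighted sum of variances of the $2K$ numbers above, and hence its kernel is exactly $\mathcal L$. It follows that $c$ takes values in the rational affine space
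$$\mathcal A:=c(0)+\mathcal V,$$
and that its image is open in $\mathcal A$. Since $\nabla R=c-\alpha\in\mathcal V$, the penalty is also invariant under $\mathcal L$. Shifts by $\mathcal L$ commute with (6).

To normalize, put $t_k=\sum_ih_{ki}$ and set
$$h_{ki}\leftarrow h_{ki}/t_k,\qquad w_{mk}\leftarrow w_{mk}t_k\Big/\sum_{k'}w_{mk'}t_{k'}. \tag{8}$$
The rows of $\mathbf W$, $\mathbf H$ and $\mathbf\Lambda$ then sum to one.

Suppose that the undirected graph of all matches, pooled over tournaments, is connected. For $z\in\mathcal L$, the entry $z_{ki}$ then does not depend on $i$, so $\mathcal L$ consists of the rescalings (2). If the graph is disconnected, we replace $\theta$ by $\Pi\theta$ before applying (8). In both cases the normalized point is (8) applied to $e^{\Pi\theta}$.

### 3.4 Summary of Algorithm

A schedule $1\ge\mu_0\ge\mu_1\ge\dots>0$ is *admissible* if
$$\mu_l\to0\qquad\text{and}\qquad\sigma_l:=\frac1{\mu_{l+1}}-\frac1{\mu_l}\to0 .$$
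Examples are $\mu_l=(l+1)^{-\kappa}$ with $0<\kappa<1$, and $\mu_l=\log(l+3)/(l+3)$. The product $l\mu_l$ tends to infinity, but it may do so arbitrarily slowly.

> **Algorithm 1** (Anchored MM for the BTL-NMF model)
>
> **Input:** the data, $K$, $\delta>0$, an admissible schedule, and positive $x^\circ$ and $x^{(0)}$.
>
> **Init:** compute $\alpha=c(x^\circ)$.
>
> **For** $l=0,1,2,\dots$
> 1. Update all entries of $\mathbf W$ by (6) with $\mu=\mu_l$.
> 2. Recompute $a$ and $c$, and update all entries of $\mathbf H$ by (6) with $\mu=\mu_l$.
> 3. Normalize as in Sec. 3.3 to obtain $x^{(l+1)}=(\mathbf W^{(l+1)},\mathbf H^{(l+1)})$.

### 3.5 Convergence of the Whole Sequence of Matrices

**Theorem 1.** *For every dataset and every $K$ there is a nonzero polynomial $P$ with rational coefficients such that the following holds. If $P(x^\circ)\ne0$, then for every $\delta>0$, every admissible schedule and every positive $x^{(0)}$, the iterates of Algorithm 1 have these properties.*

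*(a) The sequence $x^{(l)}$ converges to a point $\bar x$. More generally, any ratio of nonzero polynomials with nonnegative coefficients, evaluated at $x^{(l)}$, is asymptotic to $C\mu_l^q$ for some $C>0$ and $q\in\mathbb Q$. In particular all the probabilities (1) converge, including those of pairs that never met.*

*(b) We have $\rho(x^{(l)})\to0$, and $\bar x$ is stationary whenever it lies in $\operatorname{dom}f$. It does so, for example, if in each tournament every player with a win has a chain of wins leading to each of the other $N-1$ players.*

*(c) The objective converges to a finite limit $f_\infty$, and*
$$|f(x^{(l)})-f_\infty|=O(\mu_l),\qquad \#\{t\le l:\rho(x^{(t)})>\mu_t\}=O(1/\mu_l)=o(l).$$

An anchor whose entries are algebraically independent over $\mathbb Q$ works for all datasets at once. An anchor drawn from any density has this property almost surely. It may also serve as $x^{(0)}$.

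For $\mu_l=\log(l+3)/(l+3)$ and large $l$, part (c) gives an index $t\in[l/2,l]$ with $\rho(x^{(t)})\le\mu_t$. So the computable stopping rule $\rho\le\tau$ is met after $O(\tau^{-1}\log(1/\tau))$ iterations. The column-normalized factors used in [1] converge as well, because their entries are bounded ratios of the kind in (a).

Slower schedules give more information.

**Theorem 2.** *In the setting of Theorem 1, let $\mu_l=(l+1)^{-\kappa}$.*

*(a) If $0<\kappa<1/2$, then $\rho(x^{(l)})\le\mu_l$ for all large $l$.*

*(b) Let $0<\kappa<1/6$ and fix the anchor. For almost every $x^{(0)}$ there is a continuous path $\theta_*(\mu)$ of nondegenerate local minimizers of $F_\mu$ on $\mathcal V$ such that*
$$\|\Pi\log x^{(l)}-\theta_*(\mu_l)\|=o(\mu_l^2).$$
*If moreover $\bar x\in\operatorname{dom}f$, the Hessian of $f$ at $\bar x$ with respect to the positive entries of $\bar x$ is positive semidefinite.*

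The proofs are in Secs. S-1 to S-3. For a generic anchor, the approximate critical points of $F_\mu$ lie near finitely many rays $q\log\mu+\text{const}$ in $\mathcal V$. Moving away from these rays costs a fixed amount of the rescaled energy $(F_\mu-f_\infty)/\mu$. An admissible schedule changes too slowly to pay this cost infinitely often.

## 4 Examples and Discussion

### 4.1 A Dataset without Stationary Points

Take $M=K=1$ and two matches, in which player 1 beats player 2 and player 2 beats player 3. With $\lambda_i=\Lambda_{1i}$,
$$f=\log(1+\lambda_2/\lambda_1)+\log(1+\lambda_3/\lambda_2).$$
The derivative in $h_{11}$ is negative throughout the domain. So $f_\epsilon$ has no stationary point for any $\epsilon\ge0$. The iterates of the truncated algorithm are bounded and thus have limit points, so [1, Theorem 1] fails here for every $\epsilon>0$. The example also shows that no algorithm could dispense with the proviso $\bar x\in\operatorname{dom}f$ in Theorem 1(b).

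On these data the plain updates give $\lambda_3=0$ after one step. From then on the ratio $t=\lambda_1/\lambda_2$ follows $t\mapsto t+2$. Both $f=\log(1+1/t)$ and $\max_\nu A_\nu/B_\nu-1=1/t$ are therefore of exact order $1/l$. Theorem 1(c) comes within an arbitrarily slowly growing factor of this rate on every dataset.

### 4.2 Comparison to the Truncated Algorithm

One might hope to rescue the original theorem by excluding one-sided results, or by considering only limit points in the domain. Neither is enough.

**Theorem 3.** *Let $K=2$. There are a dataset with $N=4$ and $M=5$, and a number $\epsilon_0>0$, with the following properties.*

*(a) In each tournament, the directed graph of wins is strongly connected on the players who take part.*

*(b) For every $\epsilon\in[0,\epsilon_0)$ there is a positive initialization from which the truncated algorithm does not converge. At each of its limit points, $\mathbf H$ and $\mathbf{WH}$ are entrywise positive and $\partial f_\epsilon/\partial w_{m2}<0$ for some $m$. In particular, no limit point is stationary.*

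The proof is in Sec. S-4. One player enters only tournaments in which the weight of the second class tends to zero. The likelihood then stops constraining that player's skill in this class, but the updates keep moving it around a cycle. Truncation never occurs on this orbit, so the plain updates fail in the same way.

## 5 Conclusion and Future Work

The original MM algorithm for the BTL-NMF model need not approach stationary points. With damping and a vanishing generic anchor, the whole sequence converges on every dataset, and the residual is nearly of order $1/l$ at all but a vanishing fraction of the iterates.

We do not know whether exceptional anchors can actually cause nonconvergence, or whether Theorem 2 holds for every admissible schedule. Our results are asymptotic, and the practical choice of $\delta$ and $\mu_l$ calls for experiments.

# Supplementary Material

## S-1 Two Semialgebraic Lemmas

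We use the following standard facts [18]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has a convergent Puiseux expansion on each side of a point, with finitely many negative exponents allowed. Finitely many semialgebraic sets defined over $\mathbb Q$ admit an adapted cylindrical cell decomposition defined over $\mathbb Q$.

The first lemma adapts to logarithmic coordinates the finiteness of asymptotic critical values [19].

**Lemma 2.** *Let $\ell=e^{-f}$. There are a finite set $\Sigma\subset[0,1]$ and $\gamma>0$ such that $\|\nabla\ell(\theta)\|\ge\gamma\operatorname{dist}(\ell(\theta),\Sigma)$ for all $\theta$.*

*Proof.* The counts are integers, so $\ell$ and $\nabla\ell$ are rational functions of $x$. Hence
$$\psi(t):=\inf\{\|\nabla\ell(\theta)\|:\ell(\theta)=t\}$$
is semialgebraic on the interval $I=\ell(\mathbb R^d)\subset[0,1]$. We claim that each $t_0\in[0,1]$ has a neighborhood on whose intersection with $I$ we have $\psi(t)\ge\gamma|t-t_0|$, for some $\gamma>0$.

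If not, the Puiseux expansion gives $\psi(t)=o(|t-t_0|)$ on one side of $t_0$. On that side, select a positive semialgebraic curve $x(t)$ with $\ell=t$ and $\|\nabla\ell\|\le\psi(t)+(t-t_0)^2$. Expanding its coordinates shows that $\theta(t)=\log x(t)$ satisfies $\theta'(t)=O(|t-t_0|^{-1})$. Then $1=\nabla\ell\cdot\theta'(t)=o(1)$, a contradiction.

Cover $[0,1]$ by finitely many such neighborhoods, and let $\Sigma$ be the set of their centers. ∎

Next, define $\Psi(\theta,\mu):=c(\theta)+\nabla f(\theta)/\mu\in\mathcal A$. This map does not involve the anchor, and
$$\nabla F_\mu(\theta)=\mu\big(\Psi(\theta,\mu)-\alpha\big),\qquad\mu\Psi=(1+\mu)c-a. \tag{9}$$

**Lemma 3.** *There is a nonzero polynomial $P_1$ on $\mathcal A$, with rational coefficients, with the following property. If $P_1(\alpha)\ne0$, there are a closed ball $\mathcal B\subset\mathcal A$ of positive radius centered at $\alpha$, a number $\bar\mu>0$, and integers $p\ge1$ and $J\ge0$ such that, for $(\beta,\mu)\in\mathcal B\times(0,\bar\mu]$, the equation $\Psi(\theta,\mu)=\beta$ has exactly $J$ solutions in $\mathcal V$. They are*
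$$\theta_r(\beta,\mu)=q_r\log\mu+\varphi_r(\beta,\mu^{1/p}),\qquad r=1,\dots,J, \tag{10}$$
*where $q_r\in p^{-1}\mathbb Z^d$ and $\varphi_r$ is real analytic on a neighborhood of $\mathcal B\times[0,\bar\mu^{1/p}]$.*

*Proof.* Let $d'=\dim\mathcal V$, and use rational affine coordinates on $\mathcal A$. The set $e^{\mathcal V}$ is cut out of the positive orthant by monomial equations. Hence
$$\Gamma=\{(\beta,\mu,x):\mu>0,\ x\in e^{\mathcal V},\ \Psi(\log x,\mu)=\beta\}$$
is semialgebraic over $\mathbb Q$. It is a graph over $(\mu,x)$, so its dimension is $d'+1$.

Take a cylindrical decomposition adapted to $\Gamma$ and $\{\mu=0\}$, with the variables in the order $\beta,\mu,x$. The non-open cells of $\mathcal A$ lie in the zero set of a nonzero rational polynomial, which we make a factor of $P_1$. Over an open cell $\Omega\subset\mathcal A$, consider the band immediately above $\Omega\times\{0\}$. It has dimension $d'+1$. The finitely many cells of $\Gamma$ over this band must therefore be disjoint graphs of continuous functions $x_r(\beta,\mu)$.

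Let $y>0$ be a coordinate of some $x_r$. It satisfies $Z(\beta,\mu,y)=0$ for a nonzero square-free rational polynomial $Z$ that is not divisible by $y$. Write the product of the leading coefficient, the constant coefficient and the discriminant of $Z$ in $y$ as $\mu^kZ_0(\beta,\mu)$, with $Z_0(\cdot,0)\not\equiv0$. Make each of the finitely many polynomials $Z_0(\cdot,0)$ a factor of $P_1$.

Now let $P_1(\alpha)\neq0$. Take a small complex polydisc around $(\alpha,0)$ on which $Z_0$ does not vanish. Off $\{\mu=0\}$, the roots of $Z$ are simple and nonzero. They form a finite covering of a set with fundamental group $\mathbb Z$, so they become single-valued and holomorphic after a substitution $\mu=t^p$. By continuity, $y$ coincides with one of these roots for real $\beta$ and $t>0$.

By Cauchy's root bound, this root and its reciprocal are bounded by a power of $1/|t|$. They therefore have the forms $t^{n}u$ and $t^{n'}u'$, where $n,n'\in\mathbb Z$ and $u,u'$ are holomorphic and not identically zero on $\{t=0\}$. Their product is one, so $n+n'=0$ and $u$ has no zeros. Taking logarithms and a common $p$ gives (10). ∎

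The map $x^\circ\mapsto c(x^\circ)$ is rational and has open image in $\mathcal A$. We take $P$ in Theorem 1 to be the nonzero polynomial obtained from $P_1(c(x^\circ))$ by clearing its positive denominators. We call the functions $\theta_r$ *branches*. By (10), uniformly on $\mathcal B\times(0,\bar\mu]$,
$$\|\partial_\beta\theta_r\|\le C,\qquad\|\partial_\mu\theta_r\|\le C/\mu. \tag{11}$$

## S-2 Proof of Theorem 1

Write
$$\theta^{(l)}=\Pi\log x^{(l)},\qquad s_l=1/\mu_l,\qquad\beta_l=\Psi(\theta^{(l)},\mu_l),\qquad\xi_l=\|\beta_l-\alpha\|.$$
Thus $\|\nabla F_{\mu_l}(\theta^{(l)})\|=\mu_l\xi_l$. By Sec. 3.3, the bounds (7) hold for the projected iterates. We will also use
$$\log(s_{l+1}/s_l)\le\mu_l\sigma_l,\qquad\text{which implies}\qquad\sum_l\mu_l\sigma_l=\infty. \tag{12}$$

**Step 1: The objective converges.** Since $R\ge0$ and $\mu_l$ is nonincreasing, (7) shows that the nonnegative numbers $F_{\mu_l}(\theta^{(l)})$ are nonincreasing and that $\mu_l\xi_l\to0$. Hence $\theta^{(l+1)}-\theta^{(l)}\to0$. As $\nabla R$ is bounded, also $\nabla f(\theta^{(l)})\to0$.

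By Lemma 2, $\ell(\theta^{(l)})$ approaches the finite set $\Sigma$. Its increments tend to zero, so it converges to one point of $\Sigma$. This point is positive because $f(\theta^{(l)})\le F_{\mu_0}(\theta^{(0)})$. Thus $f(\theta^{(l)})\to f_\infty<\infty$, and Lemma 2 gives, for large $l$,
$$|f(\theta^{(l+1)})-f_\infty|\le C\|\nabla f(\theta^{(l+1)})\|\le C\mu_l(\xi_l+1). \tag{13}$$

Define the rescaled energy
$$U(\theta,\mu)=\frac{f(\theta)-f_\infty}{\mu}+R(\theta),\qquad U_l=U(\theta^{(l)},\mu_l).$$
We have $U_l\ge0$, because $F_{\mu_l}(\theta^{(l)})$ decreases to a limit that is at least $f_\infty$. By (7) and (13),
$$\begin{aligned}U_{l+1}-U_l&=s_l\big[F_{\mu_l}(\theta^{(l+1)})-F_{\mu_l}(\theta^{(l)})\big]+\sigma_l\big[f(\theta^{(l+1)})-f_\infty\big]\\&\le-\gamma\mu_l\xi_l^2+C\mu_l\sigma_l(\xi_l+1).\end{aligned} \tag{14}$$

**Step 2: The energy on a branch.** At $\theta_r(\beta,\mu)$ we have $\nabla f=\mu(\beta-c)=O(\mu)$. By (11), the derivatives of $f(\theta_r(\beta,\mu))$ in $\mu$ and in $\beta$ are $O(1)$ and $O(\mu)$, respectively. So, uniformly in $\beta$,
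$$f(\theta_r(\beta,\mu))=f_r+O(\mu) \tag{15}$$
for a constant $f_r$. Late iterates cannot lie on a branch with $f_r\ne f_\infty$, and we discard such branches.

For the remaining branches put $V_r(\mu)=U(\theta_r(\alpha,\mu),\mu)$. Since $\nabla U=\Psi-\alpha$, integration along the segment from $\alpha$ to $\beta$ and (11) give
$$|U(\theta_r(\beta,\mu),\mu)-V_r(\mu)|\le C\|\beta-\alpha\|^2. \tag{16}$$
As $\nabla U$ vanishes at $\theta_r(\alpha,\mu)$, the derivative of $V_r$ with respect to $1/\mu$ is $f(\theta_r(\alpha,\mu))-f_\infty=O(\mu)$. Therefore
$$|V_r(\mu_{l+1})-V_r(\mu_l)|\le C\mu_l\sigma_l. \tag{17}$$

Along $\theta_r(\alpha,\mu)$, every argument of a logarithm in (3) is a power of $\mu^{1/p}$ times a function of $\mu^{1/p}$ that is analytic and positive at $0$. So $f$ and $R$ are each a multiple of $\log\mu$ plus an analytic function of $\mu^{1/p}$. With (15), this gives
$$V_r(\mu)=k_r\log(1/\mu)+g_r(\mu^{1/p}),\qquad g_r\text{ analytic at }0. \tag{18}$$
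Call $(k_r,g_r(0))$ the *level* of branch $r$, and order the levels lexicographically.

**Step 3: The level stabilizes.** Put $E_l^r=U_l-V_r(\mu_l)$. Use (14), (17), $\xi_l\le1+\xi_l^2$ and $\sigma_l\to0$. We obtain fixed constants $\gamma_0,C_0>0$ such that, for all large $l$ and all $r$,
$$E^r_{l+1}-E^r_l\le-2\gamma_0\mu_l\xi_l^2+C_0\mu_l\sigma_l, \tag{19}$$
and such that the same bound holds for $U_{l+1}-U_l$.

Call $l$ *calm* if $\gamma_0\xi_l^2\le C_0\sigma_l$. At any other index, the right-hand side of (19) is at most $-\gamma_0\mu_l\xi_l^2\le-C_0\mu_l\sigma_l$. Since $U_l\ge0$, (12) shows that there are infinitely many calm indices. Along them $\xi_l\to0$. So each large calm $l$ has a unique branch $r(l)$ with $\theta^{(l)}=\theta_{r(l)}(\beta_l,\mu_l)$, and (16) gives $|E_l^{r(l)}|\le C\sigma_l$.

Let $l<l'$ be consecutive large calm indices, with branches $r$ and $r'$. Put $S_l=\sum_{l<t<l'}\mu_t\xi_t^2$. Summing (19) yields
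$$V_{r'}(\mu_{l'})-V_r(\mu_{l'})=E^r_{l'}-E^{r'}_{l'}\le-\gamma_0S_l+C(\sigma_l+\sigma_{l'}). \tag{20}$$
By (18), for large $l$ the level of $r'$ cannot exceed that of $r$. There are finitely many levels, so the level is eventually constant. The left-hand side of (20) then tends to zero, and hence
$$S_l\to0\quad\text{along the calm indices}. \tag{21}$$

**Step 4: The iterates follow one ray.** Consider the rays $\vartheta_r(\mu)=q_r\log\mu+\varphi_r(\alpha,0)$, and put $\Delta_t=\min_r\|\theta^{(t)}-\vartheta_r(\mu_t)\|$. By (7) and (12),
$$|\Delta_{t+1}-\Delta_t|\le C\mu_t(\xi_t+\sigma_t)\to0. \tag{22}$$
If $t$ is large and $\beta_t\in\mathcal B$, then (10) gives $\Delta_t\le C(\xi_t+\mu_t^{1/p})$. In particular, $\Delta_t\to0$ along the calm indices.

Fix $\eta>0$. The last bound also shows that $\xi_t$ is bounded away from zero at all large $t$ with $\Delta_t\ge\eta$. At such $t$, the bound in (22) is at most $C_\eta\mu_t\xi_t^2$. Now let $t$ lie between consecutive large calm indices $l<l'$. Summing from the last index in $[l,t]$ at which $\Delta<\eta$, we get
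$$\Delta_t\le\eta+o(1)+C_\eta S_l .$$
By (21), and since $\eta$ is arbitrary, $\Delta_t\to0$.

Two of the rays either coincide or stay a positive distance apart as $\mu\to0$. The steps of the iterates and of the rays tend to zero, so the nearest ray is eventually the same. Choose a branch $r_*$ that equals $r(l)$ for infinitely many calm $l$. Then
$$\theta^{(l)}-\vartheta_{r_*}(\mu_l)\to0,\qquad\theta^{(l)}-\theta_{r_*}(\alpha,\mu_l)\to0. \tag{23}$$

**Step 5: Proof of (a).** By (23), each entry of $e^{\theta^{(l)}}$ is asymptotic to a positive constant times a rational power of $\mu_l$. This property is preserved by sums, products and quotients. It therefore passes through (8) to $x^{(l)}$ and to every ratio in (a). A bounded sequence with this property converges.

**Step 6: Proof of (b).** By (9),
$$\Psi(\theta,\mu)>0\text{ entrywise}\quad\Longrightarrow\quad\rho(\theta)<\mu. \tag{24}$$
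Since $\alpha>0$, this applies at $\theta_{r_*}(\alpha,\mu_l)$. Each ratio $a_\nu/c_\nu$ either vanishes identically or has a logarithm that is globally Lipschitz in $\theta$. So (23) gives $\rho(x^{(l)})\to0$. By (4), $\bar x$ is stationary if it lies in $\operatorname{dom}f$.

Let $\bar F=F_{\mu_0}(\theta^{(0)})$. At every iterate, each observed result has probability at least $e^{-\bar F}$. Thus $\Lambda_{mi}\ge e^{-\bar F}\Lambda_{mj}$ whenever $b_{ij}^{(m)}>0$. After normalization, each row of $\mathbf\Lambda$ has an entry of size at least $1/N$. Under the chain condition it follows that $\Lambda_{mi}\ge e^{-N\bar F}/N$ whenever $i$ has a win in tournament $m$. Hence $\bar x\in\operatorname{dom}f$.

**Step 7: Proof of (c).** Put $E_l=E_l^{r_*}$. The branch $r_*$ has the final level, so $E_l\to0$ along the calm indices. Between consecutive calm indices $l<t<l'$, (19) gives $E_{l'}\le E_t\le E_l+C_0\mu_l\sigma_l$. Thus $E_t\to0$ along all indices. With $\theta_*=\theta_{r_*}(\alpha,\mu_l)$,
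$$\frac{f(\theta^{(l)})-f_\infty}{\mu_l}=E_l+\frac{f(\theta_*)-f_\infty}{\mu_l}+R(\theta_*)-R(\theta^{(l)})=O(1),$$
by (15), (23) and the Lipschitz continuity of $R$.

Finally, multiply (19) by $s_l$ and sum by parts from a large fixed $l_0$. Since $E_t$ is bounded and $s_t$ is nondecreasing,
$$2\gamma_0\sum_{t=l_0}^l\xi_t^2\le\sum_{t=l_0}^ls_t(E_t-E_{t+1})+C_0\sum_{t=l_0}^l\sigma_t=O(s_l).$$
By (24), $\rho(x^{(t)})>\mu_t$ forces $\xi_t\ge\min_\nu\alpha_\nu>0$. This can happen for only $O(s_l)$ indices $t\le l$. Moreover $s_l=o(l)$, because $\sigma_l\to0$. ∎

## S-3 Proof of Theorem 2

**Proof of (a).** Here $\sigma_l\sim\kappa l^{\kappa-1}=o(\mu_l)$. For consecutive calm indices $l<l'$, (12) and (21) give
$$\log(s_{l'}/s_l)\le\mu_l\sigma_l+\gamma_0S_l/C_0\to0 .$$
Hence $\mu_t\sim\mu_l$ and $\sigma_t\sim\sigma_l$ uniformly for $l\le t\le l'$.

The branches partition the set $\{(\theta,\mu)\in\mathcal V\times(0,\bar\mu]:\Psi(\theta,\mu)\in\mathcal B\}$ into finitely many relatively closed parts. So a connected subset of it lies on one branch. On the segment from $(\theta^{(t)},\mu_t)$ to $(\theta^{(t+1)},\mu_{t+1})$, (7) and (9) give
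$$\|\Psi-\alpha\|\le C(\xi_t+\mu_t\sigma_t).$$
Therefore $r(l')\ne r(l)$ requires $\xi_t\ge\gamma$ for some $l<t<l'$, and hence $S_l\ge\gamma\mu_l$. Since $\sigma_l=o(\mu_l)$, (20) then gives $V_{r(l')}(\mu_{l'})<V_{r(l)}(\mu_{l'})$.

By (18), each difference $V_{r'}-V_r$ either vanishes identically or has a constant sign for small $\mu$. So the branch changes only finitely often. After that, (20) gives $S_l\le C\sigma_l$. Consequently, for all large $t$,
$$\xi_t^2\le C\sigma_t/\mu_t=O(t^{2\kappa-1}). \tag{25}$$
Thus $\xi_t\to0$, and (24) proves (a). The segment argument also shows that all late iterates lie on one branch.

**Proof of (b).** For $\kappa<1/6$, (11) and (25) show that every orbit has a branch $r$ with
$$\|\theta^{(l)}-\theta_r(\alpha,\mu_l)\|=o(\mu_l^2). \tag{26}$$
Let $\mathbf G(\mu)$ be the Hessian of $F_\mu$ on $\mathcal V$ at $\theta_r(\alpha,\mu)$. Differentiating $\nabla F_\mu(\theta_r(\beta,\mu))=\mu(\beta-\alpha)$ in $\beta$ gives $\mathbf G(\mu)\,\partial_\beta\theta_r=\mu\mathbf I$. By (11),
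$$\|\mathbf G(\mu)z\|\ge\gamma\mu\|z\|\qquad(z\in\mathcal V). \tag{27}$$
In particular, the signature of $\mathbf G(\mu)$ is constant. Fix a branch on which $\mathbf G$ has a negative eigenvalue. We show that (26) then holds only for a null set of initializations. The plan is the usual one for saddle avoidance [20], but the curvature may vanish with $\mu$, so we argue directly.

Let $T_l:\mathcal V\to\mathcal V$ be iteration $l$. It is analytic and fixes $\theta_r(\alpha,\mu_l)$. The map $T_l-\mathrm{id}$ and its first two derivatives are bounded uniformly in $l$. Let $\mathbf J_l$ be the derivative of $T_l$ at this fixed point, and put $Q_l(z)=z^T\mathbf G(\mu_l)z$. Expanding (7) to second order at the fixed point and using (27) gives
$$Q_l(\mathbf J_lz)\le Q_l(z)-\gamma\mu_l^2\|z\|^2 .$$
By (11), we also have $\|\mathbf G(\mu_{l+1})-\mathbf G(\mu_l)\|\le C\mu_l\sigma_l=o(\mu_l^2)$.

Let $\mathcal Z_{l_0}$ be the closed set of points whose orbit, started at time $l_0$, stays within $\eta\mu_l^2$ of $\theta_r(\alpha,\mu_l)$ for all $l\ge l_0$. The difference $z_l$ of two such orbits satisfies $\|z_{l+1}-\mathbf J_lz_l\|\le C\eta\mu_l^2\|z_l\|$. For a small fixed $\eta$ and all large $l_0$, it follows that
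$$Q_{l+1}(z_{l+1})\le Q_l(z_l)-\tfrac12\gamma\mu_l^2\|z_l\|^2\qquad(l\ge l_0).$$
Since $Q_l(z_l)\to0$, we must have $Q_{l_0}(z_{l_0})>0$ whenever $z_{l_0}\ne0$. Hence $\mathcal Z_{l_0}$ meets each line parallel to a negative eigenvector of $\mathbf G(\mu_{l_0})$ at most once. By Fubini's theorem, it is null.

Each $T_l$ is a bounded continuous perturbation of the identity, so it is surjective by Brouwer's theorem. By Sard's theorem, its Jacobian determinant is not identically zero. Being analytic, the determinant vanishes only on a null set. So preimages of null sets under $T_l$ are null. Pull back each $\mathcal Z_{l_0}$ to time $0$, and take the countable union over $l_0$ and over all branches with a negative eigenvalue. The result is null in $\mathcal V$, and so is its preimage under $x\mapsto\Pi\log x$. For every other initialization, (26) holds with $\mathbf G(\mu)\succ0$.

For such an initialization, $\nabla^2f(\theta^{(l)})\succeq-o(1)\mathbf I$. This Hessian is invariant under shifts by $\mathcal L$, so it equals the matrix
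$$\big(x_\nu x_{\nu'}\partial_\nu\partial_{\nu'}f\big)_{\nu,\nu'}+\operatorname{diag}(x_\nu\partial_\nu f)$$
at $x^{(l)}$. The diagonal term tends to zero by (4). Passing to the limit $\bar x\in\operatorname{dom}f$ proves the last claim. ∎

## S-4 Proof of Theorem 3

**Step 1: The data.** We will choose an integer $n\ge2$, a rational $\zeta>0$ and an integer $Q\ge1$, in this order. Put $\lambda=(2,4,1+\zeta)$, and let $Q'$ be the denominator of $\zeta$. All counts not listed below are zero.

| $m$ | Counts $b^{(m)}_{ij}$ |
|---|---|
| 1 | $b_{42}=n+1,\ b_{24}=n-1,\ b_{12}=15,\ b_{21}=1$ |
| 2 | $b_{41}=n,\ b_{14}=n+2,\ b_{12}=9,\ b_{21}=1$ |
| 3 | $b_{34}=Q,\ b_{43}=1$ |
| 4 | $b_{ij}=b^{(1)}_{ji}+b^{(2)}_{ji}+b^{(3)}_{ji}$ |
| 5 | $b_{ij}=Q'\lambda_i$ for distinct $i,j\in\{1,2,3\}$ |

Part (a) is immediate. For $y>0$, let $X(y)$ be the point
$$\mathbf W^T=\begin{pmatrix}1&1&1&1&1\\0&0&0&0&1\end{pmatrix},\qquad\mathbf H=\begin{pmatrix}1&1&1&1\\1&3&\zeta&y\end{pmatrix}.$$
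At $X(y)$, tournament 5 is fitted exactly, so $\partial f/\partial\Lambda_{5i}=0$ for all $i$. In tournaments 1 to 4 all skills equal one, and over these four tournaments each player has as many wins as losses. Hence the plain multiplier $A_\nu/B_\nu$ equals one for every entry except $w_{12},\dots,w_{42}$ and $h_{24}$. For $m\le4$, the multiplier of $w_{m2}$ is
$$r_m(y)=\frac{2\sum_{i,j}b^{(m)}_{ij}h_{2i}}{\sum_{i,j}b_{ij}^{(m)}(h_{2i}+h_{2j})}.$$
In particular,
$$r_1(y)=1+\frac{y-17}{n(y+3)+32},\qquad r_2(y)=1-\frac{y+7}{(n+1)(y+1)+20}<1 .$$

The four derivatives
$$\frac{\partial f}{\partial w_{m2}}=\frac12\sum_{i,j}b^{(m)}_{ij}(h_{2j}-h_{2i}),\qquad m\le4,$$
sum to zero. The second is positive because $r_2<1$. So one of them is negative, and no point $X(y)$ is stationary.

**Step 2: A planar map.** Replace $w_{12},\dots,w_{42}$ by the coordinates
$$u=\log(w_{12}/w_{22}),\qquad\omega=(w_{22},\ w_{32}/w_{22},\ w_{42}/w_{22}).$$
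Player 4 is absent from tournament 5, so a factor $w_{22}$ cancels from the multiplier of $h_{24}$. After this cancellation, the plain iteration extends analytically to a neighborhood of the surface on which $\omega=0$, $u$ is arbitrary, and the other entries are those of some $X(y)$. This surface is invariant. With $v=\log y$, the iteration on it is the invertible map
$$u_{t+1}=u_t+\log\frac{r_1(e^{v_t})}{r_2(e^{v_t})},\qquad v_{t+1}=v_t+\chi(u_{t+1}),\qquad\chi(u)=\log\frac{(n+1)e^u+n}{ne^u+n+1}. \tag{28}$$

The function $\chi$ is odd. So if $u_k=0$, then $(-u_{2k-t},v_{2k-1-t})$ solves (28) and agrees with $(u_t,v_t)$ at $t=k$. The two solutions therefore coincide. Composing two such reflections shows that an orbit with $u_0=u_k=0$ has period $2k$. Over one period, $v$ runs through $v_0,\dots,v_{k-1}$ twice.

**Step 3: A periodic orbit whose amplitude does not shrink with $n$.** With time step $1/n$, the solutions of (28) converge as $n\to\infty$ to those of
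$$\dot u=\frac{y-17}{y+3}+\frac{y+7}{y+1}=\frac{2(y-1)(y-2)}{(y+1)(y+3)}=:g(v),\qquad\dot v=\tanh\frac u2 . \tag{29}$$
The one-step error is $O(n^{-2})$, so the convergence is uniform on bounded time intervals and bounded sets of initial points.

The flow conserves $2\log\cosh(u/2)-\int_0^vg$, which has a nondegenerate minimum at the origin. For a small $v^-\in(0,\log 2)$, the solution from $(0,v^-)$ therefore circles the origin. Fix $T>0$ such that it has $u(T)>0$.

The point $(0,\log2)$ is an equilibrium, and $g<0$ on $(0,\log2)$. A solution from $(0,v^+)$ with $v^+\in(v^-,\log2)$ has $u<0$ and decreasing $v$ at positive times, for as long as $v>0$. If $v^+$ is close enough to $\log2$, this lasts beyond time $T$, so that $u(T)<0$.

Put $k=\lfloor nT\rfloor$. For large $n$, the intermediate value theorem gives $v_0\in[v^-,v^+]$ such that the orbit of (28) from $(0,v_0)$ has $u_k=0$. This orbit is periodic. Write $\langle\cdot\rangle$ for the average over its period. Any subsequential limit of these orbits on $[0,T]$ solves (29) from a point of $\{0\}\times[v^-,v^+]$, so its $v$-component is not constant. Hence there is $\gamma_1>0$ such that, for all large $n$,
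$$\Big\langle\log\cosh\frac{v-\langle v\rangle}2\Big\rangle\ge\gamma_1. \tag{30}$$

**Step 4: Transverse contraction.** We have $\log r_2=O(1/n)$ uniformly in $y$. Fix $n$ so large that (30) holds and $-\gamma_1/2<\langle\log r_2\rangle<0$. The map (28) does not involve $\zeta$ or $Q$.

As $Q\to\infty$, we have $r_3(y)\to2\zeta/(y+\zeta)$ and $r_4(y)\to2y/(y+\zeta)$. For $\log\zeta=\langle v\rangle$, the averages of the logarithms of both limits equal minus the left-hand side of (30). We can therefore choose a rational $\zeta$ near $e^{\langle v\rangle}$, and then a large $Q$, such that
$$\langle\log r_2\rangle<0,\qquad\langle\log(r_3/r_2)\rangle<0,\qquad\langle\log(r_4/r_2)\rangle<0. \tag{31}$$

Let $\mathcal T$ be the $2k$-fold iterate of the extended map, and consider a fixed point of $\mathcal T$ on the periodic orbit. The map $\mathcal T$ multiplies each coordinate of $\omega$ by a positive analytic function. By (31), the three factors lie in $(0,1)$ at the fixed point. If $\pi$ denotes the projection onto $\omega$, then at that point $\pi\circ D\mathcal T=\mathbf D\,\pi$, where $\mathbf D$ is diagonal with entries in $(0,1)$. So $\pi$ annihilates every generalized eigenspace of $D\mathcal T$ whose eigenvalue has modulus at least one. It therefore maps the sum $\mathcal E$ of the other generalized eigenspaces onto $\mathbb R^3$.

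We use the stable manifold theorem in the following form, which is the local version of [21, Theorem 5.1]. A fixed point of a $C^1$ map lies on a $C^1$ manifold that is tangent to the generalized eigenspaces with eigenvalues of modulus less than one, and whose points converge to the fixed point under iteration. The map need not be invertible, and eigenvalues of modulus one are allowed.

Since $\pi(\mathcal E)=\mathbb R^3$, this manifold contains points arbitrarily near the fixed point with $\omega>0$. Such a point is a positive pair $(\mathbf W^\sharp,\mathbf H^\sharp)$. The limit points of its plain orbit are exactly the points $X(e^{v_t})$. By (30), $v_t$ takes at least two values.

**Step 5: Truncation and normalization.** Along this plain orbit, the entries of $\mathbf H$ and the column sums of $\mathbf W$ are bounded above and away from zero. Start the truncated algorithm at $(\mathbf W^\sharp,\mathbf H^\sharp-\epsilon\mathbf 1)$, which is positive for small $\epsilon$.

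The plain updates commute with (2). So, until a truncation occurs, the pair $(\mathbf W,\mathbf H+\epsilon\mathbf 1)$ is the plain iterate, rescaled so that the columns of $\mathbf W$ sum to one and the entries of $\mathbf H+\epsilon\mathbf 1$ sum to $1+KN\epsilon$. The rescaling factors are bounded above and away from zero, uniformly in $l$ and in $\epsilon\in[0,1]$. All entries of $\mathbf H+\epsilon\mathbf 1$, both before and after normalization, are therefore at least some $\epsilon_0\in(0,1)$. By induction, no truncation ever occurs when $\epsilon<\epsilon_0$.

The limit points of $(\mathbf W,\mathbf H+\epsilon\mathbf 1)$ are thus rescalings of the points $X(e^{v_t})$. Rescaling preserves the ratio $h_{24}/h_{21}$, so there are at least two of them. At each one, $\mathbf H\ge\epsilon_0-\epsilon>0$ and the first column of $\mathbf W$ is positive, so $\mathbf{WH}$ is positive too. Rescaling also preserves the signs of the partial derivatives, and Step 1 completes the proof. ∎
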